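# On a short proof of the maxiset theorem for the hard tree procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Autin (2008) identified the set of functions that the hard tree wavelet estimator recovers at a given rate in the white noise model. We give a short, self-contained proof of this theorem. A deterministic two-sided bound on the error in one coefficient gives both inclusions at once, and the only probabilistic estimate needed is a truncated second moment of one Gaussian variable. The proof covers every threshold constant above an explicit critical value, below which the theorem fails. We also show that the maxiset strictly contains that of hard thresholding, a question left open in Autin's paper.

**AMS 2000 subject classifications:** 62G05, 62G20.
**Keywords and phrases:** Besov spaces, maximal inequality, maxiset, tree structure, wavelet thresholding.

## 1. Introduction

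An estimator can be judged by the set of signals it recovers well. Given a procedure $\hat f$, a noise level $\epsilon$ and a rate $(\rho_\epsilon)_\epsilon$, the *maxiset* of $\hat f$ is

$$MS(\hat f,(\rho_\epsilon)_\epsilon)=\Big\{f\in\mathbb L_2:\ \sup_{0<\epsilon<1/2}\rho_\epsilon^{-1}\,\mathbb E\|\hat f-f\|_2^2<\infty\Big\}.$$

Identifying it requires both an upper and a lower bound on the risk at each $f$.

Cohen, DeVore, Kerkyacharian and Picard [9] and Kerkyacharian and Picard [11] described the maxiset of hard thresholding by means of weak Besov spaces. Autin [1] studied the *hard tree procedure*, which keeps each large empirical coefficient together with its ancestors. His main result [1, Theorem 5.2] identifies its maxiset. Wider families of rules were studied by Autin [2] and by Autin, Freyermuth and von Sachs [3, 4], who also examined the role of the threshold value for block rules [5].

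The proof in [1] treats the two inclusions by separate arguments and splits the upper bound into four terms. It uses three Gaussian deviation estimates, each with its own condition on the threshold, and one of them goes through the Cauchy–Schwarz inequality and a fourth moment. Because the depth of the trees depends on the threshold, the sums over levels must also be cut again whenever the threshold changes.

Our aim is a proof without these steps. It rests on three observations.

- The two conditions that define the maxiset amount to one condition, on the energy of $f$ outside a deterministic tree. This absorbs the changes of depth.
- At each node, either the noise is small on the whole subtree, and the decision is governed by the signal, or the largest noise term on the subtree dominates the error. This bounds the error from both sides for every realization of the noise.
- A one-line maximal inequality controls both the large noise terms and the size of the deterministic tree.

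Several ingredients have precedents. Trees generated by large coefficients are standard in approximation theory (Cohen, Dahmen, Daubechies and DeVore [8]). The comparison of an empirical tree with deterministic trees at a smaller and a larger threshold appears in Binev et al. [7] and in [1]. Arguing deterministically when the noise is uniformly small is an idea found in Donoho [10]. Autin, Le Pennec, Loubes and Rivoirard [6] describe maxisets of model selection rules through one deterministic functional. Our bound (4.3) is [1, Proposition 5.2]. We reprove it more briefly, but the underlying count of ancestors is Autin's, and the dyadic summation is classical for weak Besov spaces [11]. The contribution here is the two-sided inequality (4.4) and the reduction of the whole theorem to it and to (4.2). No result of the cited papers is used in proving the theorem.

Sections 2 and 3 fix the setting and the estimator. Section 4 states the theorem and the three propositions behind it. Section 5 gives two complements, and Section 6 concludes. The proofs are in the Appendix.

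## 2. Model and definitions

### 2.1. Model

The setting is that of [1]. We observe $X_\epsilon(dt)=f(t)\,dt+\epsilon W(dt)$ on $[0,1[$, where $f\in\mathbb L_2$ and $0<\epsilon<\frac12$. Let $(\psi_{jk})_{j\ge-1,k}$ be a compactly supported orthonormal wavelet basis with $N$ vanishing moments and at most $K2^j$ elements at level $j$. We write $v=(j,k)$ and $|v|=j$. With $\beta_v=(f,\psi_v)$, the observations are

$$y_v=\beta_v+\xi_v,\qquad \xi_v\sim\mathcal N(0,\epsilon^2).$$

From now on, $v$ and $w$ range over the indices of level at least $0$.

Fix $\eta\ge1$. For $\lambda>0$ put

$$j_\lambda=\min\{j\ge0:\ 2^j\ge\lambda^{-2\eta}\},\qquad V_\lambda=\{v:\ |v|<j_\lambda\}.$$

Then $\#V_\lambda\le2K\lambda^{-2\eta}$, and $V_\lambda$ is empty for $\lambda\ge1$.

### 2.2. Definitions

Let $I_v$ be the support of $\psi_v$. We write $w\succeq v$ if $I_w$ is obtained from $I_v$ by zero or more successive halvings. We then call $w$ a *descendant* of $v$, and $v$ an *ancestor* of $w$. The tree $\mathcal T^{(\eta)}_{jk}(\lambda)$ of [1] consists of the descendants of $(j,k)$ in $V_\lambda$.

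The relation $\succeq$ is a partial order, and *an index $w$ has at most one ancestor at each of the levels $0,\dots,|w|$, and no other*. Indeed, the mother wavelet in [1] has support of odd length $2N-1$, and the halves of $I_{jk}$ are $I_{j+1,2k}$ and $I_{j+1,2k+2N-1}$. The parity of the second index therefore tells which half one has, and this determines the parent.

**Definition 2.1.** *For a sequence $x=(x_v)$ and $\lambda>0$, set*

$$\bar x_v(\lambda)=\max\{|x_w|:\ w\in V_\lambda,\ w\succeq v\},$$

*with $\bar x_v(\lambda)=0$ if $v\notin V_\lambda$.*

This quantity is a seminorm in $x$ and is nonincreasing in $\lambda$.

**Definition 2.2.** *For $\sigma>0$ and $0<r<2$, the subsets $\mathcal B^\sigma_{2,\infty}$ and $W^T_{r,\eta}$ of $\mathbb L_2$ are defined by*

$$f\in\mathcal B^\sigma_{2,\infty}\iff\sup_{J\ge0}2^{2J\sigma}\sum_{|v|\ge J}\beta_v^2<\infty,$$

$$f\in W^T_{r,\eta}\iff\sup_{\lambda>0}\lambda^{r-2}\sum_{v\in V_\lambda}\beta_v^2\,\mathbf 1\{\bar\beta_v(\lambda)\le\lambda/2\}<\infty.$$

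## 3. The procedure and its deterministic counterpart

### 3.1. The hard tree procedure

Let $m>0$ and $\lambda_\epsilon=m\epsilon\sqrt{\log(1/\epsilon)}$. The hard tree estimator is

$$\tilde f_T=\sum_ky_{-1k}\psi_{-1k}+\sum_vy_v\,\mathbf 1\{\bar y_v(\lambda_\epsilon)>\lambda_\epsilon\}\,\psi_v .$$

### 3.2. The tree of the signal

For $\lambda>0$ define

$$S(\lambda)=\{v:\ \bar\beta_v(\lambda)>\lambda/2\},\qquad R(\lambda)=\sum_{v\notin S(\lambda)}\beta_v^2 .$$

The set $S(\lambda)$ lies in $V_\lambda$, contains the ancestors of its elements, and shrinks as $\lambda$ grows. The sum defining $R(\lambda)$ runs over all levels $j\ge0$, including those with $j\ge j_\lambda$.

## 4. Maxiset result

Throughout, $0<s<N$ and

$$r=\frac2{1+2s},\qquad\sigma=\frac{s}{\eta(1+2s)},\qquad\text{so that}\quad 2-r=\frac{4s}{1+2s}=4\eta\sigma .$$

### 4.1. The theorem

**Theorem 4.1.** *Let $0<s<N$, $\eta\ge1$ and $m^2>4\eta-2r$. Then*

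$$\sup_{0<\epsilon<1/2}\lambda_\epsilon^{-\frac{4s}{1+2s}}\,\mathbb E\|\tilde f_T-f\|_2^2<\infty\iff f\in\mathcal B_{2,\infty}^{\frac{s}{\eta(1+2s)}}\cap W^T_{\frac2{1+2s},\eta}.$$

Theorem 5.2 of [1] is this statement under the stronger assumption $m\ge4\sqrt{3\eta}$.

### 4.2. Three deterministic facts

The first proposition merges the two conditions on $f$.

**Proposition 4.1.** *A function $f\in\mathbb L_2$ belongs to $\mathcal B^\sigma_{2,\infty}\cap W^T_{r,\eta}$ if and only if, for some $M<\infty$,*

$$R(\lambda)\le M\lambda^{2-r}\quad\text{for all }\lambda>0.\tag{4.1}$$

The second is the maximal inequality, with its consequence for the size of $S(\lambda)$.

**Proposition 4.2.** *For every sequence $x$ and every $\lambda>0$,*

$$\sum_v\bar x_v(\lambda)^2\le j_\lambda\sum_{w\in V_\lambda}x_w^2.\tag{4.2}$$

*If (4.1) holds, then for every $\lambda>0$,*

$$\#S(\lambda)\le\frac{16M}{2^r-1}\,j_\lambda\,\lambda^{-r}.\tag{4.3}$$

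The third is the two-sided bound. To recover the theorem of [1], it is enough to take $a=1$.

**Proposition 4.3.** *Let $\lambda>0$ and $0<a\le1$. Define the error and the large part of the noise by*

$$e_v=y_v\mathbf 1\{\bar y_v(\lambda)>\lambda\}-\beta_v,\qquad\zeta_v=\xi_v\mathbf 1\{|\xi_v|>(1-a/2)\lambda\}.$$

*For every $v$ and every realization of the noise,*

$$\beta_v^2\mathbf 1_{v\notin S(a\lambda)}-\bar\zeta_v(\lambda)^2\ \le\ e_v^2\ \le\ \beta_v^2\mathbf 1_{v\notin S(4\lambda)}+\xi_v^2\mathbf 1_{v\in S(a\lambda)}+9\,\bar\zeta_v(\lambda)^2.\tag{4.4}$$

## 5. More on the performances of the hard tree procedure

This section is not needed for Theorem 4.1. Here we also use the fact that level $j$ contains the indices $k=0,\dots,2^j-1$.

### 5.1. Comparison with hard thresholding

The weak Besov space $W_r$ consists of the $f\in\mathbb L_2$ such that

$$\sup_{\lambda>0}\lambda^{r-2}\sum_v\beta_v^2\mathbf 1\{|\beta_v|\le\lambda\}<\infty.$$

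Hard thresholding keeps level $-1$ and those $v\in V_{\lambda_\epsilon}$ with $|y_v|>\lambda_\epsilon$. For $m\ge4\sqrt{2\eta}$, its maxiset at the rate $\lambda_\epsilon^{2-r}$ is $\mathcal B^\sigma_{2,\infty}\cap W_r$ ([11], in the form stated in [1, Theorem 5.1]). Section 6.1 of [1] leaves open whether the hard tree maxiset is strictly larger. Criterion (4.1) makes it easy to check that it is.

**Proposition 5.1.** *For all $0<s<N$ and $\eta\ge1$,*

$$\mathcal B^\sigma_{2,\infty}\cap W_r\subsetneq\mathcal B^\sigma_{2,\infty}\cap W^T_{r,\eta}.$$

### 5.2. On the choice of the constant $m$

Any $m\ge2\sqrt\eta$ satisfies the assumption of Theorem 4.1 for all $s$ at once. For a given $s$, the bound $4\eta-2r$ cannot be lowered.

**Proposition 5.2.** *If $m^2<4\eta-2r$, the zero function does not belong to $MS(\tilde f_T,(\lambda_\epsilon^{2-r})_\epsilon)$.*

We make no claim about the case $m^2=4\eta-2r$.

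## 6. Conclusion

The hard tree procedure attains the rate $\lambda_\epsilon^{2-r}$ exactly when the energy of the signal outside its own tree $S(\lambda)$ is $O(\lambda^{2-r})$. Both directions come from summing (4.4). The tree structure costs only the factor $j_\lambda$ in (4.2). In the variance term, this factor is absorbed by the logarithm already present in $\lambda_\epsilon^2$. The argument does not use the independence of the noise coefficients.

## 7. Appendix

The letter $C$ denotes a finite constant that may vary between occurrences and never depends on $\epsilon$ or $\lambda$.

### 7.1. Proofs of Propositions 4.1–4.3

*Proof of Proposition 4.1.* We have

$$R(\lambda)=\sum_{v\in V_\lambda}\beta_v^2\mathbf 1\{\bar\beta_v(\lambda)\le\lambda/2\}+\sum_{|v|\ge j_\lambda}\beta_v^2 .$$

By definition, the first sum is at most $C\lambda^{2-r}$ for all $\lambda$ if and only if $f\in W^T_{r,\eta}$. The second is at most $C\lambda^{2-r}$ for all $\lambda$ if and only if $f\in\mathcal B^\sigma_{2,\infty}$. Indeed $2^{-2\sigma j_\lambda}\le\lambda^{2-r}$, with equality and $j_\lambda=J$ when $\lambda=2^{-J/(2\eta)}$. $\square$

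*Proof of Proposition 4.2.* Bound $\bar x_v(\lambda)^2$ by $\sum_{w\in V_\lambda,\,w\succeq v}x_w^2$ and sum over $v$. Each $w\in V_\lambda$ has at most $j_\lambda$ ancestors, which gives (4.2).

Now take $x_w=\beta_w\mathbf 1_{w\notin S(2\lambda)}$. If $v\in S(\lambda)\setminus S(2\lambda)$, no descendant of $v$ lies in $S(2\lambda)$, so $\bar x_v(\lambda)=\bar\beta_v(\lambda)>\lambda/2$. By (4.2) and (4.1),

$$\#S(\lambda)-\#S(2\lambda)\le4\lambda^{-2}j_\lambda R(2\lambda)\le16M\,j_\lambda\,(2\lambda)^{-r}.$$

Add these inequalities at $\lambda,2\lambda,4\lambda,\dots$. Since $j_{2^u\lambda}\le j_\lambda$ and $S(2^u\lambda)$ is empty for large $u$, we obtain (4.3). $\square$

*Proof of Proposition 4.3.* Bars without an argument are taken at $\lambda$.

*Case 1: $\bar\zeta_v=0$.* Then $|\bar y_v-\bar\beta_v|\le\bar\xi_v\le(1-a/2)\lambda$.

- If $\bar y_v>\lambda$, then $e_v^2=\xi_v^2$. Also $\bar\beta_v(a\lambda)\ge\bar\beta_v>a\lambda/2$, so $v\in S(a\lambda)$.
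- If $\bar y_v\le\lambda$, then $e_v^2=\beta_v^2$. Also $\bar\beta_v(4\lambda)\le\bar\beta_v\le2\lambda$, so $v\notin S(4\lambda)$.

Either way, both inequalities in (4.4) hold.

*Case 2: $\bar\zeta_v>0$.* Then $v\in V_\lambda$ and $\bar\zeta_v=\bar\xi_v>\lambda/2$. If $v\notin S(a\lambda)$, then $|\beta_v|\le\bar\beta_v(a\lambda)\le\lambda/2<\bar\zeta_v$. Hence the left side of (4.4) is never positive. The rule discards $y_v$ only if $|y_v|\le\lambda$, so $|e_v|\le\lambda+|\xi_v|\le3\bar\zeta_v$. This gives the upper bound. $\square$

### 7.2. Proof of Theorem 4.1

Since $m^2>4\eta-2r$, we can fix $a\in\,]0,1]$ such that

$$\kappa:=\tfrac12(1-a/2)^2m^2>2\eta-r .$$

When $m^2\ge16\eta$, and in particular in the range of [1], the choice $a=1$ works. Write $\lambda=\lambda_\epsilon$. For $0<\epsilon<\frac12$ we have $m\epsilon\sqrt{\log2}\le\lambda\le m$. Consequently

$$\epsilon^2\le C\lambda^2\le C\lambda^{2-r},\qquad j_\lambda\le j_{a\lambda}\le C\log(1/\epsilon).\tag{7.1}$$

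Sum (4.4) over $v$ and take expectations. Level $-1$ contributes at most $K\epsilon^2$ to the risk, so Parseval's identity gives

$$R(a\lambda)-\Delta\ \le\ \mathbb E\|\tilde f_T-f\|_2^2\ \le\ R(4\lambda)+\epsilon^2\big(K+\#S(a\lambda)\big)+9\Delta,\tag{7.2}$$

where $\Delta=\mathbb E\sum_v\bar\zeta_v(\lambda)^2$ does not depend on $f$.

Put $t=(1-a/2)\lambda$. The Gaussian tail bound $\mathbb P(|\xi_w|>u)\le e^{-u^2/(2\epsilon^2)}$ yields

$$\mathbb E\zeta_w^2=t^2\,\mathbb P(|\xi_w|>t)+\int_t^\infty2u\,\mathbb P(|\xi_w|>u)\,du\le(t^2+2\epsilon^2)\,e^{-t^2/(2\epsilon^2)}\le C\lambda^2\epsilon^\kappa .$$

We now use (4.2), the bound $\#V_\lambda\le2K\lambda^{-2\eta}$, (7.1) and $\kappa>2\eta-r>0$ to get

$$\Delta\le C\,j_\lambda\,\lambda^{2-2\eta}\epsilon^\kappa\le C\lambda^{2-r}\,\epsilon^{\kappa-(2\eta-r)}\log(1/\epsilon)\le C\lambda^{2-r}.\tag{7.3}$$

*STEP 1: necessity.* Suppose that the risk is at most $C\lambda_\epsilon^{2-r}$ for all $0<\epsilon<\frac12$. By (7.2) and (7.3), $R(a\lambda_\epsilon)\le C\lambda_\epsilon^{2-r}$. By continuity, the values $a\lambda_\epsilon$ cover an interval $]0,\lambda_0[$. On $[\lambda_0,\infty[$ we have $R\le\|f\|_2^2$. Thus (4.1) holds.

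*STEP 2: sufficiency.* Suppose that (4.1) holds. Then $R(4\lambda)\le C\lambda^{2-r}$, and (4.3) and (7.1) give

$$\epsilon^2\,\#S(a\lambda)\le C\epsilon^2\log(1/\epsilon)\,\lambda^{-r}\le C\lambda^{2-r}.$$

Together with (7.1) and (7.3), this bounds the right side of (7.2) by $C\lambda^{2-r}$.

Proposition 4.1 completes the proof. $\square$

### 7.3. Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* The inclusion holds because $|\beta_v|\le\bar\beta_v(\lambda)$ on $V_\lambda$. To show that it is strict, we place many small coefficients on the ancestors of a few larger ones.

Since $0<r<2$, we can choose positive integers $n_1<n_2<\cdots$ such that $p_i=\lceil rn_i\rceil$ satisfies $p_i<2n_i\le p_{i+1}$. Put $t_i=2^{-n_i}$, $\ell_i=2n_i-p_i$ and $\mu_i=t_i/\sqrt{\ell_i}$, and note that $\ell_i\to\infty$. The sets

$$A_i=\{(p_i+h,\,2^hk):\ 0\le h<\ell_i,\ 0\le k<2^{p_i}\}$$

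are disjoint, and $A_i$ consists of $2^{p_i}$ disjoint descending chains of $\ell_i$ nodes. On each chain let $\beta_v=t_i$ at the last node and $\beta_v=\mu_i$ at the others. Set all remaining coefficients to zero. Then

$$\sum_{v\in A_i}\beta_v^2\le2\cdot2^{p_i}t_i^2\le4t_i^{2-r},$$

so these are the coefficients of some $f\in\mathbb L_2$.

If $\lambda\le t_i$, then $j_\lambda\ge2n_i$. The last node of each chain of $A_i$ has level $2n_i-1$ and coefficient $t_i>\lambda/2$, so $A_i\subseteq S(\lambda)$. Hence, for every $\lambda>0$,

$$R(\lambda)\le4\sum_{i:\,t_i<\lambda}t_i^{2-r}\le C\lambda^{2-r}.$$

By Proposition 4.1, $f\in\mathcal B^\sigma_{2,\infty}\cap W^T_{r,\eta}$. On the other hand,

$$\mu_i^{r-2}\sum_v\beta_v^2\mathbf 1\{|\beta_v|\le\mu_i\}\ge\mu_i^r\,2^{p_i}(\ell_i-1)\ge(\ell_i-1)\,\ell_i^{-r/2}\longrightarrow\infty,$$

so $f\notin W_r$. $\square$

*Proof of Proposition 5.2.* Let $f=0$ and $\lambda=\lambda_\epsilon$. Each $v\in V_\lambda$ with $|\xi_v|>\lambda$ is kept and adds at least $\lambda^2$ to the loss. We have $\#V_\lambda\ge\lambda^{-2\eta}-1$. As $\epsilon\to0$, we also have $\lambda=\epsilon^{1+o(1)}$ and $\mathbb P(|\xi_v|>\lambda)=\epsilon^{m^2/2+o(1)}$. Therefore

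$$\lambda^{r-2}\,\mathbb E\|\tilde f_T\|_2^2\ge\epsilon^{\,r-2\eta+m^2/2+o(1)}\longrightarrow\infty.\qquad\square$$
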